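# How Deep Can Online Training Through Time Go? A Sharp Depth–Leak Law for Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training Through Time (OTTT) trains spiking networks without storing their history. Its existing hard-risk guarantee assumes a Polyak–Łojasiewicz (PL) inequality and contains bias terms that need not vanish. We determine when OTTT actually drives the hard-spike risk to zero, in a nonlinear regime of arbitrary depth. Consider wide, randomly initialized networks with $N$ layers of Heaviside neurons, leak $\lambda$ and negligible reset. We prove that OTTT fits every nondegenerate stationary dataset, for all labels, surrogate widths and layerwise rates, if and only if

$$(N-1)\arcsin\lambda\le \pi/2 .$$

Beyond this boundary, one rotating input can make the risk grow exponentially, and no choice of linear presynaptic trace prevents this. Backpropagating $k$ steps per layer replaces $\lambda$ by $\lambda^k$, so a window logarithmic in the depth is necessary and sufficient. The law for OTTT holds for both accumulated and fully online updates. For a single neuron with a reset of any size $V$ and a constant surrogate, we prove a second sharp threshold, at margin $V\lambda/(1+\lambda)$.

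## 1 Introduction

Spiking networks are usually trained by backpropagation through time (BPTT) with a surrogate derivative. OTTT (Xiao et al., 2022) keeps one trace per neuron and sends each error backward only within its own time step. This saves memory, but the resulting update is not the gradient of the loss.

Anonymous (2026), our starting point, asks how reliable this update is. That paper splits its bias into a hard–soft mismatch and a temporal-decoupling error, and bounds the hard-spike risk by their sizes under a PL assumption. It does not show that either error becomes small or that either causes failure. It also leaves open the variant OTTTO, which changes the weights at every time step.

We give an exact criterion in a regime where both errors are present. The deciding quantity is the *phase* of the temporal error. A leaky layer shifts the phase of an oscillation by up to $\arcsin\lambda$. The OTTT trace compensates for the shift in the layer being trained, but ignores the layers above it. Once their combined shift exceeds a right angle, the update can reinforce the error.

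This picture is familiar for linear filters. Two obstacles arise in a spiking network. Its output is piecewise constant in the hidden weights, so there is no Jacobian to linearize. Its surrogate gates also vary with time and mix all frequencies. We handle the first obstacle by counting threshold crossings. For the second, we show that gating never enlarges the range of phases.

Our contributions are as follows.

- **Convergence.** If $(N-1)\arcsin\lambda\le\pi/2$, OTTT reduces the hard-spike risk geometrically to zero as the width grows. We assume no PL inequality, trajectory stability or kernel positivity.
- **A matching barrier.** Otherwise, same-time backpropagation can diverge with any linear trace. The largest reliable depth is four for $\lambda=1/2$, and two for $\lambda>1/\sqrt2$.
- **The exact window.** We find the shortest per-layer backpropagation window that restores convergence. It depends on neither the horizon nor the conditioning of the data.
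- **The reset.** For one neuron with arbitrary inputs, we find the exact margin above which the reset derivative can be dropped.

The first three results concern training risk, stationary inputs, very wide layers and a negligible reset. Section 4 states these conditions.

## 2 Related Work

**Online training and temporal truncation.** Xiao et al. (2022) relate OTTT to a descent direction for spike representations. SLTT also drops the trace (Meng et al., 2023). The omitted paths through higher layers are discussed by Bohnstingl et al. (2022) and Summe et al. (2023). For smooth recurrent models, Aicher et al. (2019) control the relative size of the truncation bias, and Massé and Ollivier (2020) prove local convergence with growing windows. We obtain a necessary and sufficient condition for fixed windows and hard spikes.

**Surrogate gradients and wide networks.** We use the kernel viewpoint of Jacot et al. (2018), which Bordelon and Pehlevan (2023) extended to other learning rules. The closest work is Eilers et al. (2024), who derive the surrogate-gradient kernel of static networks, including the factor called $\Gamma$ below. Their training theorem requires a smooth activation and assumes that the symmetrized kernel is positive definite. Our Proposition 1 treats Heaviside neurons directly, and Propositions 2 and 3 determine when positivity holds. Yin et al. (2019) analyze straight-through gradients in a two-layer model. Udupi et al. (2026) obtain global guarantees for spiking networks through a convex reformulation.

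**Positive-real conditions.** The principle that a mismatched update is stable when its phase error stays below a right angle comes from adaptive filtering (Ljung, 1977; Morgan, 1980). We extend it to deep threshold networks. Our single-neuron bound combines it with the perceptron argument of Novikoff (1962). Memmesheimer et al. (2014) avoid erroneous resets by learning only from the first error in a trial, whereas OTTT uses every error.

## 3 Preliminaries

We write $\circ$ for the entrywise product. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as the width grows.

### 3.1 Spiking Networks and the Hard Risk

There are $n$ input sequences $x^a[t]$. Each is presented from a zero state at times $-T_0<t\le T$. The first $T_0$ steps are an unlabeled warm-up. A *signal* is a vector indexed by $\iota=(a,t)$, and $\mathcal J$ is the set of indices with $t\ge1$. Let $S$ delay each sequence by one step, and put $L=(I-\lambda S)^{-1}$, where $0<\lambda<1$.

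Layer $l\in\{1,\dots,N\}$ has $m_l$ leaky integrate-and-fire neurons. With $s^0=x$ and $h(r)=\mathbf 1_{r>0}$,

$$u^l_i[t]=\lambda\big(u^l_i[t-1]-Vs^l_i[t-1]\big)+\sum_jW^l_{ij}s^{l-1}_j[t],\qquad s^l_i=h(r^l_i),\qquad r^l_i=u^l_i-V .$$

Equivalently,

$$r^l_i=L\sum_jW^l_{ij}s^{l-1}_j-V\mathbf 1-V(L-I)s^l_i. \tag{1}$$

The output is $o=\sum_jW^{N+1}_{1j}s^N_j$. Given labels $y\in\mathbb R^{\mathcal J}$, the residual $e(W)$ equals $o-y$ on $\mathcal J$ and zero elsewhere. The hard-spike risk is

$$F(W)=\frac{\|e(W)\|^2}{2nT}.$$

It is always evaluated with the weights frozen.

### 3.2 Update Rules

Fix a *window* $k\in\{1,2,\dots,\infty\}$ and put $B=\sum_{0\le j<k}\lambda^jS^j$. A *trace* is a filter $\Phi=\sum_{j\ge0}\phi_jS^j$ with $\sum|\phi_j|<\infty$ and $\sum\phi_j>0$. Given surrogate derivatives $g_l$, the error signals are

$$\beta^N_j=g_N(r^N_j)\circ W^{N+1}_{1j}e,\qquad \beta^l_j=g_l(r^l_j)\circ\sum_iW^{l+1}_{ij}B^\top\beta^{l+1}_i\quad(l<N). \tag{2}$$

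Index $\iota$ contributes the increment

$$\Delta W^l_{ij}=-\frac{\eta\,\alpha_l}{m_{l-1}}\;\beta^l_i[\iota]\;(\Phi s^{l-1}_j)[\iota]. \tag{3}$$

Here $\eta>0$ is the step size, the $\alpha_l\ge0$ are layerwise rates, and $m_0:=1$. The readout uses $\beta^{N+1}_1=e$ and the identity in place of $\Phi$.

The choice $(k,\Phi)=(1,L)$ is OTTT, $(1,I)$ is SLTT, and $(\infty,L)$ is surrogate BPTT with detached reset. For $\Phi=L$ and finite $k$, it suffices to store the last $(N-1)(k-1)+1$ states and traces.

An epoch presents the sequences in a fixed order. We allow three *schedules*. Increments may be applied after each epoch, after each sequence (OTTTA), or, if $k=1$, after each time step (OTTTO). We write $W_K$ for the weights after $K$ epochs.

### 3.3 The Response Kernel

Let $\Sigma_0(\iota,\iota')=\langle x[\iota],x[\iota']\rangle$ and $\Theta_0=0$. For $l=1,\dots,N$, let $Q_l=L\Sigma_{l-1}L^\top$ and $z\sim\mathcal N(0,Q_l)$, and define

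$$\Sigma_l=\mathbb E\,h(z)h(z)^\top,\qquad \Gamma_l(\iota,\iota')=\frac{\mathbb E[g_l(z_{\iota'})\mid z_\iota=0]}{\sqrt{2\pi Q_l(\iota,\iota)}}, \tag{4}$$

$$A_l=L\big(\alpha_l\Sigma_{l-1}\Phi^\top+\Theta_{l-1}B^\top\big),\qquad \Theta_l=\Gamma_l\circ A_l. \tag{5}$$

The *response kernel* $\Theta$ is the restriction of $\Theta_N+\alpha_{N+1}\Sigma_N$ to $\mathcal J\times\mathcal J$.

Both biases of Anonymous (2026) appear here. The factor $\Gamma_l$ pairs a hard threshold crossing with a soft gate. The product $L\Theta_{l-1}B^\top$ pairs the true membrane filter with its truncation.

## 4 Assumptions and the Phase Measure

### 4.1 Assumptions

**Assumption 1 (Stationary inputs).** *The frames extend to nonzero vectors $x^a[t]$, $t\in\mathbb Z$, in a real Hilbert space. The product $\langle x^a[t],x^b[t']\rangle$ depends only on $a$, $b$ and $t-t'$. No two frames are parallel.*

Only finitely many frames are presented, so finitely many input channels suffice. A typical example is $x^a[t]=U^tx^a$ with $U$ orthogonal, meaning that different patterns undergo the same aperiodic motion. The labels are unrestricted.

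We call (4)–(5), computed on all of $\mathbb Z$, the *stationary kernels*. Let $\sigma_{l,a}^2$ be the diagonal entry of the stationary $Q_l$ for sequence $a$.

**Assumption 2 (Surrogate).** *On sequence $a$,*

$$g_l(r)=\frac1{\delta_l\sigma_{l,a}}\,g\Big(\frac r{\delta_l\sigma_{l,a}}\Big),\qquad \delta_l>0.$$

*Here $g$ is a Lipschitz probability density of the form $g(r)=\int\cos(\xi r)\,\nu(d\xi)$, with $\nu$ a finite positive measure.*

The sigmoid, arctangent, Gaussian and triangular surrogates all qualify. Widths are measured in units of the root-mean-square potential. If the sequences share one autocorrelation function, in particular if $n=1$, this is simply one width per layer.

**Assumption 3 (Widths and initialization).** *The initial weights are independent, with $W^l_{ij}\sim\mathcal N(0,1/m_{l-1})$. The widths satisfy $m_N=m\to\infty$ and $m_l=m_{l+1}^{10}$ for $1\le l<N$. Finally, $0\le V\le1/m_1$.*

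Spikes are unchanged when $V$ and the hidden weights are multiplied by a common factor. The last condition therefore also describes a fixed threshold with large weights, after rescaling the surrogates and rates.

### 4.2 The Phase Measure

Let $\ell(\omega)=(1-\lambda e^{-\mathrm i\omega})^{-1}$. Consider a kernel $H^{ab}(t-t')=\int e^{\mathrm i\omega(t-t')}\mu^{ab}(d\omega)$. The map $H\mapsto LHB^\top$ multiplies its spectral measure $\mu$ by

$$\chi(\omega)=|\ell(\omega)|^2\big(1-\lambda^ke^{\mathrm ik\omega}\big). \tag{6}$$

For finite $k$, the last factor runs over the circle of radius $\lambda^k$ about $1$. Hence

$$\theta:=\max_\omega|\arg\chi(\omega)|=\arcsin\lambda^k,$$

and the maximum is attained at finitely many frequencies. For $k=\infty$ we have $\chi=|\ell|^2$ and $\theta=0$.

## 5 Main Convergence Results

**Theorem 1 (Depth–leak law).** *Fix $N$, $\lambda$, $k$, $g$ and a schedule, and let Assumptions 2 and 3 hold.*

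*(a) Suppose $(N-1)\arcsin\lambda^k\le\pi/2$ and $\Phi=L$. Take any inputs satisfying Assumption 1, any $T$, any labels, any $\delta_l>0$, and any rates $\alpha_l\ge0$ that are not all zero. For every sufficiently large $T_0$, there are $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and each fixed $K$,*

$$F(W_K)\le(1-c\eta)^{2K}F(W_0)+o_P(1).$$

*(b) Suppose $(N-1)\arcsin\lambda^k>\pi/2$, and let $\Phi$ be any trace. There are a single input $x[t]=(\cos\omega t,\sin\omega t)$ satisfying Assumption 1, a horizon $T$, and positive $\delta_l,\alpha_l$ with the following property. For all labels and every sufficiently large $T_0$, there are $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and each fixed $K$,*

$$F(W_K)\ge(1+c\eta)^{2K}Z_m-o_P(1).$$

*Here $Z_m$ does not depend on $K$ and converges in law to an almost surely positive variable. If $\Phi=L$, one can take $T=1$.*

With $k=\infty$, part (a) holds at every depth. Surrogate BPTT therefore fits the instances of part (b), with the same surrogates and layerwise rates. The failure is caused by temporal decoupling.

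**Corollary 1 (Shortest reliable window).** *For $N\ge2$ and $\Phi=L$, the conclusion of Theorem 1(a) holds exactly when*

$$k\ \ge\ \frac{\log\big(1/\sin\frac{\pi}{2N-2}\big)}{\log(1/\lambda)} .$$

This is a rearrangement of the threshold. For example, eight layers with $\lambda=1/2$ need $k=3$.

The second theorem isolates the reset. Consider one neuron with arbitrary $V>0$, an input matrix $X$ with rows $x[t]$, and an untrained drive $b$. Its margins are

$$r=L(Xw+b)-V\mathbf 1-V(L-I)s .$$

A stream of examples $(X,b,y)$ with binary targets is *$\gamma$-realizable* if some $w^\star$ emits every target train with all margins at least $\gamma$ in absolute value. For the square loss and a constant surrogate, OTTTA is $w\leftarrow w-\eta(LX)^\top(s-y)$.

**Theorem 2 (Reset threshold).** *Let $\gamma_c=V\lambda/(1+\lambda)$.*

*(a) Suppose $\gamma>\gamma_c$, $\|LX\|_{\rm op}\le R$ and $\eta\le(\gamma-\gamma_c)/R^2$. On every $\gamma$-realizable stream, the total number of incorrect time steps is at most*

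$$\frac{\|w_0-w^\star\|^2}{\eta(\gamma-\gamma_c)}.$$

*(b) If $0<\gamma<\gamma_c$, some $\gamma$-realizable example has a fixed point of OTTTA at which every time step is incorrect. It is a fixed point for every even surrogate.*

## 6 Convergence Analysis: Controlling the Phase

Theorem 1 follows from three propositions. They are proved in Appendix A, together with Theorem 2.

### 6.1 From Hard Spikes to a Linear Recursion

**Proposition 1.** *Let Assumption 3 hold. Take any finite dataset for which $Q_1$ has positive diagonal, and any bounded Lipschitz surrogates. There is a strictly lower triangular matrix $\Theta^\prec$, independent of $\eta$, such that for fixed $\eta$ and $K$,*

$$e(W_K)=P^Ke(W_0)+o_P(1),\qquad P=I-\eta\,\Theta\,(I+\eta\Theta^\prec)^{-1}.$$

*On $\mathcal J$, the vector $e(W_0)$ converges in law to $\mathcal N(-y,\Sigma_N)$.*

This step does not need stationarity. The schedule enters only through $\Theta^\prec$, so it affects $P$ at order $\eta^2$.

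### 6.2 The Two Sides of the Boundary

**Proposition 2.** *In the setting of Theorem 1(a), $\Theta+\Theta^\top$ is positive definite for all large $T_0$.*

Each leaky layer widens the range of phases of the kernel by at most $\theta$. Each gate is an entrywise product with a positive definite kernel, and does not widen it at all.

**Proposition 3.** *If $(N-1)\theta>\pi/2$, the instance in Theorem 1(b) can be chosen so that $\Theta$ has an eigenvalue with negative real part for all large $T_0$.*

A trace can correct the phase of the presynaptic signal. However, the postsynaptic gate creates new harmonics after the trace has acted, and one of them can be placed at an unstable frequency.

### 6.3 From the Kernel to the Hard Risk

*Proof of Theorem 1.* We have $P=I-\eta(\Theta+O(\eta))$. In case (a), Proposition 2 gives $\|P\|_{\rm op}\le1-c\eta$ for small $\eta$, and Proposition 1 gives the claim.

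In case (b), Proposition 3 and continuity of eigenvalues give an eigenvalue of $P$ with modulus at least $1+c\eta$. Let $v$ be a corresponding unit left eigenvector. Then

$$\|P^Ke(W_0)\|\ge(1+c\eta)^K|v^*e(W_0)|.$$

Put $Z_m=|v^*e(W_0)|^2/(2nT)$. By Lemma 2 below, $\Sigma_N$ is nonsingular on $\mathcal J$ for large $T_0$. The limit of $Z_m$ is therefore almost surely positive. ∎

## 7 Discussion and Limitations

The threshold-tail functional of Anonymous (2026) counts margins near the threshold. In Theorem 1(a), a constant fraction of the margins stays within one surrogate width of the threshold. That functional thus diverges with the width while the risk goes to zero.

The proof of Proposition 2 needs only $(N-l_0)\theta\le\pi/2$, where $l_0$ is the lowest trained layer. With $\lambda=1/2$, OTTT can therefore train the top four spiking layers of a network of any depth. Also, $\chi(0)>0$, so no phase error arises at zero frequency. This is consistent with the closer agreement with BPTT that Anonymous (2026) measures on static data than on event data.

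The results have four main limitations.

1. Theorem 1 concerns training risk in a kernel regime with steeply tapered widths. It gives neither practical widths nor a generalization bound.
2. Its reset is negligible, and Theorem 2 covers only one neuron. Deep networks with a strong reset remain open.
3. For nonstationary inputs, Proposition 1 reduces the question to a finite matrix, but we have no closed criterion.
4. Sharpness is a worst-case statement. The counterexample uses broad surrogates and a dominant first-layer rate, so a particular deep network may still train successfully.

## 8 Conclusion

For wide hard-spike networks with stationary inputs and negligible reset, OTTT is reliable exactly while the phase shift it ignores is at most a right angle. Within this boundary, its biases leave no error floor. Beyond it, changing the trace cannot restore the guarantee, but a backward window logarithmic in the depth does.

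## A Proofs

### A.1 Counting Threshold Crossings

The following lemma replaces differentiation. Its uniformity lets us apply it to error signals that depend on all the weights.

**Lemma 1.** *Fix $q$ and let $m'\le M^{0.1}$. For $j\le M$, let $z_j\sim\mathcal N(0,Q)$ in $\mathbb R^q$ and $w_j\sim\mathcal N(0,I_{m'}/M)$, all independent. Suppose $Q$ and $A\in\mathbb R^{q\times q}$ have bounded entries, and the diagonal of $Q$ is bounded away from zero. Let $g$ act coordinatewise by bounded Lipschitz functions, and define $\Gamma$ from $Q$ and $g$ as in (4). For $C\in\mathbb R^{q\times m'}$ with columns $C_i$, put*

$$\psi_j(C)=A\big(g(z_j)\circ Cw_j\big).$$

*With probability tending to one, uniformly in $Q$ and $A$, the following holds. For all $C$ with $\|C\|_F\le\log^2M$ and all $r_j$ with $\|r_j-z_j-\psi_j(C)\|_\infty\le M^{-0.8}$, at most $M^{0.6}$ indices $j$ have $h(r_j)\ne h(z_j)$, and*

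$$\max_i\Big\|\sum_jw_{ji}\big(h(r_j)-h(z_j)\big)-(\Gamma\circ A)C_i\Big\|=O(M^{-0.15}). \tag{7}$$

*Proof.* Replace by zero each $w_{ji}$ with $|w_{ji}|>M^{-1/2}\log M$. With probability tending to one, this changes nothing. The modified entries are independent and symmetric, with variance $(1-O(M^{-10}))/M$.

Put $\varepsilon=M^{-0.44}$. Then $\|Cw_j\|\le M^{-0.45}\log^3M=o(\varepsilon)$. A spike can change only if some coordinate of $z_j$ lies in $[-\varepsilon,\varepsilon]$. The expected number of such $j$ is $O(M^{0.56})$, so Markov's inequality gives the first claim.

Fix $C$, $i$, a coordinate $\iota$, and $b=\pm2M^{-0.8}$. Define

$$X_j(C,b)=w_{ji}\Big[h\big(z_{j\iota}+\psi_{j\iota}(C)+b\operatorname{sgn}w_{ji}\big)-h(z_{j\iota})\Big].$$

Condition on $w_j$ and on $z_j-z_{j\iota}Q_{\cdot\iota}/Q_{\iota\iota}$. Both are independent of $u=z_{j\iota}$. The shift $f(u)=\psi_{j\iota}(C)+b\operatorname{sgn}w_{ji}$ then has supremum norm and Lipschitz constant at most $\varepsilon$. Hence $h(u+f(u))$ and $h(u+f(0))$ can differ only if $|u|\le\varepsilon$ and $|u+f(0)|\le\varepsilon^2$. It follows that

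$$\mathbb E_u\big[h(u+f(u))-h(u)\big]=\frac{f(0)}{\sqrt{2\pi Q_{\iota\iota}}}+O(\varepsilon^2).$$

Multiply by $w_{ji}$, average over the remaining variables, and sum over $j$:

$$\sum_j\mathbb EX_j=\big((\Gamma\circ A)C_i\big)_\iota+O\big(M^{1/2}(\varepsilon^2+|b|)\big).$$

The error is $O(M^{-0.3})$. Moreover, $\sum_j\mathbb EX_j^2=O(\varepsilon)$ and $|X_j|\le M^{-1/2}\log M$. By Bernstein's inequality, $\sum_jX_j$ deviates from its mean by more than $M^{-0.15}$ with probability at most $2\exp(-cM^{0.14})$.

The ball $\|C\|_F\le\log^2M$ has an $M^{-1}$-net of size $\exp(O(M^{0.1}\log M))$. Take a union bound over the net, $i$, $\iota$ and both values of $b$. If $C'$ is the net point nearest to $C$, monotonicity of $h$ gives

$$X_j(C',-2M^{-0.8})\le w_{ji}\big(h(r_{j\iota})-h(z_{j\iota})\big)\le X_j(C',2M^{-0.8}).$$

Summing over $j$ proves (7). ∎

### A.2 Proof of Proposition 1

**The whole run as one signal.** Append an evaluation epoch, in which the backward residual is zero, and concatenate all $K+1$ epochs in chronological order. The filters $L$, $B$ and $\Phi$ act within each presentation. Let $\mathcal M(\iota,\iota')=1$ if the increment from $\iota'$ has been applied before step $\iota$, and zero otherwise.

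Let $z^l_j$, $\bar s^l_j=h(z^l_j)$ and $\bar o$ be the potentials, spikes and output of the *reference network*, which keeps the initial weights and has $V=0$. From now on $W$ denotes the initial weights, and $W[\iota]$ the weights in force at step $\iota$.

Put $\hat\Sigma_l=m_l^{-1}\sum_j\bar s^l_j\bar s^{l\top}_j$. Define $\hat\Gamma_l$ by (4) with covariance $\hat Q_l=L\hat\Sigma_{l-1}L^\top$. With $\hat\Theta_0=0$, set

$$\hat A_l=L\big(\alpha_l\,\mathcal M\circ(\hat\Sigma_{l-1}\Phi^\top)+\hat\Theta_{l-1}B^\top\big),\qquad\hat\Theta_l=\hat\Gamma_l\circ\hat A_l .$$

The matrices $\hat Q_l$ and $\hat A_l$ depend only on $W^1,\dots,W^{l-1}$. Given those weights, the $z^l_j$ are independent $\mathcal N(0,\hat Q_l)$ vectors. They are also independent of the columns $w_j$ of $W^{l+1}$.

By the law of large numbers and continuity, each epoch block of $\hat\Sigma_l$ and $\hat\Gamma_l$ converges in probability to $\Sigma_l$ and $\Gamma_l$. Continuity applies because the diagonal of $Q_l$ is positive. For $l\ge2$ it is at least $1/2$, since $\Sigma_{l-1}$ has nonnegative entries and diagonal $1/2$. All statements below hold with probability tending to one.

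**A priori bounds.** Temporarily clip the backward residual $e$ to $[-\log m,\log m]$. Standard Gaussian bounds give $\|W^{l+1}\|_{\rm op}\le3$ and $|W^{l+1}_{ij}|\le m_l^{-1/2}\log m_l$ for $l\ge1$. By (3),

$$|W^{l+1}_{ij}[\iota]-W^{l+1}_{ij}|=O(\|\beta^{l+1}_i\|/m_l).$$

If $\|\beta^{l+1}\|_F=O(\log m)$, this gives $\|W^{l+1}[\iota]\|_{\rm op}\le4$, and then $\|\beta^l\|_F=O(\log m)$ by (2). By downward induction, these bounds hold in every layer.

Fix $l$ and put $M=m_l$. Let $C$ have columns $B^\top\beta^{l+1}_i$ if $l<N$, and let $C=e$ if $l=N$. Then $\|C\|_F\le\log^2M$ and, uniformly in $j$,

$$\beta^l_j=g_l(r^l_j)\circ Cw_j+O(M^{-1}\log^2M)=O(M^{-0.44}). \tag{8}$$

**Upward induction.** We claim that, uniformly in $j$,

$$r^l_j=z^l_j-\eta\hat A_l\beta^l_j+O(1/m_l). \tag{9}$$

Let $\tilde\Sigma_l=m_l^{-1}\sum_js^l_js^{l\top}_j$ be the Gram matrix of the actual spikes. By (3), the input current of neuron $i$ in layer $l+1$ exceeds its reference value by exactly

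$$\sum_jW^{l+1}_{ij}(s^l_j-\bar s^l_j)-\eta\alpha_{l+1}\big(\mathcal M\circ(\tilde\Sigma_l\Phi^\top)\big)\beta^{l+1}_i. \tag{10}$$

For $l=0$ the first sum vanishes and $\tilde\Sigma_0=\hat\Sigma_0$. The terms containing $V$ in (1) are $O(1/m_1)$. This proves (9) for the first layer.

Assume (9) in layer $l$. By (8), $r^l_j-z^l_j=O(M^{-0.44})$. Since $g_l$ is Lipschitz, (8) and (9) give

$$r^l_j=z^l_j-\eta\hat A_l\big(g_l(z^l_j)\circ Cw_j\big)+O(M^{-0.88}).$$

Apply Lemma 1 conditionally on $W^1,\dots,W^{l-1}$, with $A=-\eta\hat A_l$. The first sum in (10) equals $-\eta\hat\Theta_lC_i+O(M^{-0.15})$, and $\tilde\Sigma_l=\hat\Sigma_l+O(M^{-0.4})$. If $l<N$, apply $L$ to (10). Since $m_{l+1}=M^{0.1}$, this proves (9) in layer $l+1$.

**The output.** For $l=N$, the same calculation without $L$ and $\Phi$ gives

$$o=\bar o-\eta\big(\hat\Theta_N+\alpha_{N+1}\mathcal M\circ\hat\Sigma_N\big)e+O(m^{-0.15}). \tag{11}$$

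The matrix in (11) is strictly lower triangular. For the two accumulated schedules, $\mathcal M$ is strictly block lower triangular and the filters are block diagonal. For OTTTO, $\mathcal M$ is strictly lower triangular, $L$ is lower triangular, and $B=I$. Since $\bar o$ is bounded in probability, chronological induction shows that $o$ is too. The clipping is therefore inactive with probability tending to one.

Restrict the epoch blocks of this matrix to $\mathcal J$. Below the diagonal $\mathcal M$ is all ones, so those blocks converge to $\Theta$. The diagonal blocks of the training epochs converge to a common strictly lower triangular matrix $\Theta^\prec$.

Let $e_\kappa$ be the residual during epoch $\kappa\in\{0,\dots,K-1\}$, and put $f_\kappa=\bar o-y-\eta\Theta\sum_{\kappa'<\kappa}e_{\kappa'}$. Equation (11) reads

$$(I+\eta\Theta^\prec)e_\kappa=f_\kappa+o_P(1).$$

Thus $f_{\kappa+1}=Pf_\kappa+o_P(1)$. The evaluation epoch gives $e(W_K)=f_K+o_P(1)$, and the case $K=0$ gives $e(W_0)=f_0+o_P(1)$. Finally, given the hidden weights, $\bar o$ is $\mathcal N(0,\hat\Sigma_N)$. ∎

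### A.3 Stationary Kernels and Sectors

Call a kernel *strictly positive* if all its finite principal submatrices are positive definite.

**Lemma 2.** *Under Assumptions 1 and 2, the stationary kernels $\Sigma_l$ and $\Gamma_l$, $l\ge1$, are symmetric and strictly positive. For finite $T_0$, the diagonal of $Q_1$ is positive. As $T_0\to\infty$, the matrices in (4)–(5) converge entrywise to the stationary kernels.*

*Proof.* Let $\rho_l$ be the correlation kernel of the stationary $Q_l$. For $\iota=(a,t)$ and $\iota'=(b,t')$, Gaussian integration gives

$$\Sigma_l(\iota,\iota')=\frac14+\frac{\arcsin\rho_l(\iota,\iota')}{2\pi},\qquad\Gamma_l(\iota,\iota')=\frac{G_l(\rho_l(\iota,\iota'))}{\sqrt{2\pi}\,\delta_l\,\sigma_{l,a}\sigma_{l,b}}, \tag{12}$$

where

$$G_l(\rho)=\int e^{-\xi^2(1-\rho^2)/(2\delta_l^2)}\,\nu(d\xi).$$

The measure $\nu$ is not concentrated at zero, since $g$ is integrable. So $G_l$ is a power series in $\rho^2$ with positive, summable coefficients. The series of $\arcsin$ also has nonnegative coefficients, infinitely many of them positive.

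Suppose $|\rho_l|<1$ off the diagonal. On a finite index set, the entrywise powers of $\rho_l$ are positive semidefinite by the Schur product theorem, and they tend to $I$. Both kernels in (12) are then strictly positive.

We verify $|\rho_l|<1$ by induction. If it fails, then $z^a[t]=cz^b[t']$ almost surely for two distinct indices and some constant $c$. By stationarity, the same relation holds one step earlier. Hence $z^a[t]-\lambda z^a[t-1]$ and $z^b[t']-\lambda z^b[t'-1]$ are proportional. Their covariance is a $2\times2$ principal submatrix of $\Sigma_{l-1}$. That submatrix is nonsingular, by Assumption 1 if $l=1$ and by induction otherwise. This is a contradiction.

Let $\hat x^a[t]=\sum_{j\ge0}\lambda^jx^a[t-j]$. A trace with finite warm-up has the form $\hat x^a[t]-\lambda^j\hat x^a[t-j]$ with $j\ge1$, so its norm is at least $(1-\lambda)\sigma_{1,a}>0$. The diagonals of all the $Q_l$ are thus bounded away from zero, uniformly in $T_0$. All entries in (4)–(5) are then uniformly bounded, and all filters are summable. Dominated convergence and induction on $l$ finish the proof. ∎

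For $0\le\varphi\le\pi/2$, let $\mathcal S_\varphi=\{re^{\mathrm i\vartheta}:r\ge0,\ |\vartheta|\le\varphi\}$. Let $\mathcal C_\varphi$ be the convex cone of kernels with a finite complex matrix spectral measure $\mu$ such that

$$v^*\mu(\Omega)v\in\mathcal S_\varphi\qquad\text{for all }v\in\mathbb C^n\text{ and all Borel sets }\Omega .$$

Herglotz's theorem, in its matrix form, says that a stationary kernel is positive semidefinite exactly when it has a positive semidefinite spectral measure. These kernels form $\mathcal C_0$.

**Lemma 3.** *Let $H\in\mathcal C_\varphi$.*

1. *The Hermitian part of $H$ is positive semidefinite.*
2. *If $\Gamma\in\mathcal C_0$, then $\Gamma\circ H\in\mathcal C_\varphi$.*
3. *If $\varphi+\theta\le\pi/2$, then $LHB^\top\in\mathcal C_{\varphi+\theta}$.*

*Proof.* A number $z$ lies in $\mathcal S_\varphi$ exactly when $\operatorname{Re}(e^{\mathrm i\vartheta}z)\ge0$ for all $|\vartheta|\le\pi/2-\varphi$. By Herglotz's theorem, a kernel with a finite spectral measure therefore lies in $\mathcal C_\varphi$ exactly when $\operatorname{Herm}(e^{\mathrm i\vartheta}H)$ is positive semidefinite for all such $\vartheta$. Taking $\vartheta=0$ gives the first claim.

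The kernel $\Gamma\circ H$ has a finite spectral measure, obtained by entrywise convolution. Since $\Gamma$ is Hermitian,

$$\operatorname{Herm}\big(e^{\mathrm i\vartheta}\,\Gamma\circ H\big)=\Gamma\circ\operatorname{Herm}(e^{\mathrm i\vartheta}H).$$

The Schur product theorem gives the second claim.

The density of $v^*\mu v$ with respect to its total variation lies in $\mathcal S_\varphi$ almost everywhere. Multiplication by $\chi$ moves it into $\mathcal S_{\varphi+\theta}$. This is a closed convex cone, so it contains all the resulting integrals. ∎

### A.4 Proof of Proposition 2

By Lemma 2, it suffices to treat the stationary kernels. If only the readout is trained, $\Theta$ is a positive multiple of $\Sigma_N$ on $\mathcal J$, and we are done. Otherwise let $l_0\le N$ be the lowest layer with $\alpha_{l_0}>0$. Since $\Phi=L$,

$$A_l=\alpha_lQ_l+L\Theta_{l-1}B^\top,\qquad A_{l_0}=\alpha_{l_0}Q_{l_0}\in\mathcal C_0 .$$

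Lemma 3 and induction give

$$A_l,\ \Theta_l\in\mathcal C_{(l-l_0)\theta}\qquad(l_0\le l\le N).$$

It remains to prove strictness, including on the boundary $(N-l_0)\theta=\pi/2$. We show by induction that $A_l$ has positive diagonal and that $\operatorname{Herm}\Theta_l$ is strictly positive. The first statement implies the second, because on every finite index set

$$\operatorname{Herm}\Theta_l=\Gamma_l\circ\operatorname{Herm}A_l\succeq\lambda_{\min}(\Gamma_l)\operatorname{diag}(A_l).$$

The diagonal of $A_{l_0}$ is positive. For $l>l_0$, let $\mu$ be the spectral measure of the block $\Theta_{l-1}^{aa}$. The corresponding diagonal entry of $A_l$ is at least $\operatorname{Re}\int\chi\,d\mu$.

Outside a finite set of frequencies, $(l-1-l_0)\theta+|\arg\chi|<\pi/2$. The integral therefore has positive real part unless $\mu$ is supported on that finite set. In that case $\operatorname{Herm}\Theta_{l-1}^{aa}$ would have finite rank, contradicting strict positivity. This completes the induction. Adding $\alpha_{N+1}\Sigma_N\succeq0$ finishes the proof. ∎

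### A.5 Proof of Proposition 3

**An unstable frequency.** The continuous function $\arg\chi$ takes every value in $[-\theta,\theta]$. Choose $\omega_*$ with $\omega_*/\pi$ irrational and

$$\pi/2<(N-1)\arg\chi(\omega_*)<\pi. \tag{13}$$

Let $\omega=\omega_*/J$ for an odd integer $J$ chosen below. The input $x[t]=(\cos\omega t,\sin\omega t)$ satisfies Assumption 1. Fix $\delta_1$, set $\alpha_1=1$, and for now set the other rates to zero.

At time lag $\tau$ we have $\rho_1(\tau)=\cos\omega\tau$. By (12),

$$\Gamma_1(\tau)=\sum_{j\text{ even}}c_je^{\mathrm ij\omega\tau},\qquad c_j>0,\qquad\sum_jc_j<\infty.$$

Also,

$$A_1(\tau)=\zeta e^{\mathrm i\omega\tau}+\bar\zeta e^{-\mathrm i\omega\tau},\qquad \zeta=\tfrac12\,\ell(\omega)\sum_{j\ge0}\phi_je^{\mathrm ij\omega}.$$

Thus $\Theta_1$ has mass $c_{j-1}\zeta+c_{j+1}\bar\zeta$ at $j\omega$ for each odd $j$. These frequencies are distinct modulo $2\pi$.

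Let $\delta_2=\dots=\delta_N=\delta\to\infty$. By (12), $\delta\Gamma_l$ tends uniformly to a positive constant for each $l\ge2$. Hence $\delta^{N-1}\Theta_N$ tends entrywise to a positive multiple of

$$H(\tau)=\sum_{j\text{ odd}}p_je^{\mathrm ij\omega\tau},\qquad p_j=\chi(j\omega)^{N-1}\big(c_{j-1}\zeta+c_{j+1}\bar\zeta\big).$$

As $J\to\infty$, $\zeta$ tends to $\sum_j\phi_j/(2-2\lambda)>0$. When $\operatorname{Re}\zeta>0$, a positive combination of $\zeta$ and $\bar\zeta$ is nonzero and has argument at most $|\arg\zeta|$ in absolute value. By (13), we can therefore fix $J$ with $\operatorname{Re}p_J<0$.

**An unstable eigenvalue.** The $T\times T$ section of $H$ satisfies

$$H_T/T=\sum_jp_jv_jv_j^*,\qquad v_j=T^{-1/2}(e^{\mathrm ij\omega t})_{t=1}^T .$$

The $p_j$ are absolutely summable, so $p_J$ is an isolated point of the set $\{0\}\cup\{p_j\}$. Choose $\epsilon>0$ such that the circle of radius $3\epsilon$ about $p_J$ lies in the open left half-plane, at distance at least $3\epsilon$ from this set.

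Keep finitely many terms, including $J$, so that the remaining $|p_j|$ sum to less than $\epsilon$. The retained $v_j$ become orthonormal as $T\to\infty$. For large $T$, the matrix $H_T/T$ is thus within $2\epsilon$ in operator norm of a normal matrix whose eigenvalues are zero and the retained $p_j$.

The resolvent of that normal matrix has norm at most $1/(3\epsilon)$ on the circle. No eigenvalue can cross the circle along the segment joining the two matrices. Hence $H_T/T$ has an eigenvalue inside it.

For fixed $T$, having an eigenvalue with negative real part is an open condition. It persists when we take $\delta$ large but finite, then $\alpha_2,\dots,\alpha_{N+1}$ small but positive, and then $T_0$ large, using Lemma 2.

**One label suffices when $\Phi=L$.** In this case $\zeta=|\ell(\omega)|^2/2>0$. Take $J=1$ and let $\delta_1\to\infty$ as well. After rescaling, the diagonal entry of $\Theta_N$ tends to a positive multiple of $\operatorname{Re}\big(\chi(\omega_*)^{N-1}\big)<0$. The same openness argument now applies with $T=1$. ∎

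### A.6 Proof of Theorem 2

**(a)** Let $e=s-y$, and let $r^\star$ be the margins of $w^\star$. Subtracting the two margin equations gives

$$LX(w-w^\star)=r-r^\star+V(L-I)e. \tag{14}$$

Whenever $e_t\ne0$, the two margins lie on opposite sides of the threshold. Thus $e_t(r_t-r^\star_t)\ge\gamma e_t^2$ for all $t$. Since $\operatorname{Re}\ell(\omega)\ge1/(1+\lambda)$, Parseval's identity gives

$$V\langle e,(L-I)e\rangle\ge-\gamma_c\|e\|^2.$$

Consequently $\langle(LX)^\top e,\,w-w^\star\rangle\ge(\gamma-\gamma_c)\|e\|^2$. One update therefore decreases $\|w-w^\star\|^2$ by at least

$$\big(2\eta(\gamma-\gamma_c)-\eta^2R^2\big)\|e\|^2\ \ge\ \eta(\gamma-\gamma_c)\|e\|^2 .$$

The quantity $\|e\|^2$ counts incorrect time steps. Summing over updates proves the bound.

**(b)** Let the target fire at odd times, and put $e_t=(-1)^t$. As $t\to\infty$,

$$e_t\big((L-I)e\big)_t=\sum_{j=1}^{t-1}(-\lambda)^j\longrightarrow-\frac{\lambda}{1+\lambda}.$$

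For large $T$, the number $\gamma'=-V\langle e,(L-I)e\rangle/T-\gamma$ is therefore positive.

Since $L$ is invertible, we can choose $b$ so that $w^\star=0$ emits the target with margins $r^\star=-\gamma e$. Choose a single input channel $x$ by

$$Lx=(\gamma+\gamma')e+V(L-I)e .$$

By (14), the margins $r=\gamma'e$ and the spikes $s=y+e$ solve the neuron equations at $w=1$. The solution is unique because the recursion is causal. Every time step is thus incorrect. For an even surrogate $g$, the update is

$$-\eta\,g(\gamma')\langle e,Lx\rangle=0,$$

by the definition of $\gamma'$. ∎
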